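# Social Opinion Formation Under Agenda Control: Truthful Messages Can Steer a Network to Any Belief

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study social learning when each message reports the sender's belief on a single hypothesis, and an agenda decides who tells whom about what. When all agents discuss the same topic, it is known that they never discard the truth. We show that when topics may differ across links, the agenda alone can dictate the outcome. On every strongly connected network with at least three agents and three hypotheses, a fixed list of truthful messages brings all agents arbitrarily close to any prescribed belief. The list is written without seeing any belief. It requires only that two agents disagree by a known margin, however small, and it can use every topic equally often on every link. The result covers every continuous rule that moves toward the reported number and preserves the odds among the other hypotheses. An eventually periodic agenda holds the network near its target against every stream of sufficiently weak observations and, with four or more hypotheses, drives the belief in the truth to zero exponentially fast. Longer conversations between observations cause total mislearning under arbitrarily informative models. Steering fails with two agents or two hypotheses.

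**Index Terms:** social learning, partial information sharing, trending topics, agenda control, Jeffrey conditioning, ensemble controllability.

## I. Introduction

In social learning, networked agents try to identify the state of nature from private observations and from the opinions of their neighbors [1]–[3]. Voters comparing candidates are one example, and sensors classifying a scene are another. When whole belief vectors are exchanged, the outcome is robust: the truth is learned under a wide range of averaging rules, even ones that differ across agents and change over time [4], [5].

Conversations, however, deal with one subject at a time. Kayaalp, Bordignon, and Sayed [6] model this by a trending topic. At each time, all agents report their belief on the same random hypothesis, and listeners fill in the missing entries from their own beliefs. The network then learns as fast as under full sharing, provided every wrong hypothesis can trend. It never discards the truth, whatever the distribution of the topics. The first extension proposed in [6] is to let different agents speak about different hypotheses.

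Behind that extension lies a broader question. A platform that selects the posts each user sees, or a chair who decides who briefs whom on what, controls the topics without controlling the content. How much power does this give? One might expect very little, since every message is honest and every listener moves toward the speaker. We show that such an agenda setter can choose the opinion of the network.

**Contributions.**

- With at least three agents and three hypotheses, a finite agenda steers any strongly connected network arbitrarily close to any prescribed belief (Theorem 1). One agenda works for a whole compact set of initial beliefs, so no feedback is needed.
- With one message per observation, an eventually periodic agenda keeps all beliefs near the target forever, for every sequence of sufficiently weak observations. With four or more hypotheses, it can extinguish the truth exponentially fast (Theorem 2).
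- Consequently, the guarantees of [6] fail for agent-specific topics, even if the topics are scheduled in advance and every agent could learn alone (Corollary 1).
- If enough messages fit between consecutive observations, no strength of evidence prevents total mislearning (Theorem 3).
- Three agents and three hypotheses are both necessary for steering (Theorem 4).

## II. Related Work

**Partial information sharing.** The closest work is [6], whose results are recalled in Section III-C. A single fixed topic is studied in [7] and [8]. In [7], listeners spread the unreported mass uniformly, and this can cause mislearning. In [6] and [8], they use their own beliefs instead, which removes that failure. Our results apply to both of these safer rules. Rao and Vyavahare [9] obtain learning with random topics for a minimum rule in which each agent also stores a purely private posterior. Such rules lie outside our class.

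**Agenda control.** McKelvey [10] showed that, under majority rule in several dimensions, an agenda setter can typically lead a committee from any policy to any other. Theorem 1 is an analogue for beliefs. McKelvey's agenda is tailored to the voters' preferences, whereas ours is not tailored to the agents' beliefs. Bartel *et al.* [11] control a multidimensional opinion model by changing the importance that individuals give to topics. Here the agents' rules are fixed, and only the order of messages is chosen.

**Jeffrey conditioning.** Changing one probability and rescaling the others is Jeffrey's rule. Its dependence on the order of updates is classical [12], and Pettigrew and Weisberg [13] study this dependence when the new probability comes from pooling with a peer. We determine how far such order effects can take a group. We also use the convergence of iterative proportional fitting [14].

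**Ensemble control.** Steering many initial states with one input, by Lie brackets and polynomial approximation, is an idea from geometric control; see, e.g., [15]. We use it in Appendix A. The difficulty is that messages offer neither small steps nor reverse steps, so both have to be constructed.

**Notation.** Random variables are bold. The set of probability mass functions (pmfs) with positive entries is $\Delta$. A *profile* is a list $\mu=(\mu_1,\dots,\mu_K)\in\Delta^K$. Distances between pmfs are in the $\ell_1$ norm $\|\cdot\|$, and for profiles we take the maximum over agents. The Kullback–Leibler divergence is $D_{\rm KL}$.

## III. Preliminaries

### A. Problem Setting

There are $K$ agents and a set $\Theta=\{1,\dots,H\}$ of hypotheses, one of which, $\theta^\circ$, is true. At time $i$, agent $k$ observes $\boldsymbol\xi_{k,i}\sim L_k(\cdot|\theta^\circ)$. Observations are i.i.d. over time and may be dependent across agents. The agent forms the intermediate belief

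$$\boldsymbol\psi_{k,i}(\theta)\propto L_k(\boldsymbol\xi_{k,i}|\theta)\,\boldsymbol\mu_{k,i-1}(\theta). \tag{1}$$

It then communicates and obtains $\boldsymbol\mu_{k,i}$. As in [6], *truth learning* means that $\boldsymbol\mu_{k,i}(\theta^\circ)\to1$ for all $k$. *Total mislearning* means that the same holds for a wrong hypothesis.

**Network topology.** A link $\ell\to k$, with $\ell\ne k$, allows $k$ to hear $\ell$. The directed graph of links is strongly connected. When weights are needed, $A=[a_{\ell k}]$ is a primitive left-stochastic matrix whose off-diagonal entries are positive exactly on the links, and $v$ is its Perron vector.

### B. Full Information Sharing

The traditional rule is $\boldsymbol\mu_{k,i}\propto\prod_\ell\boldsymbol\psi_{\ell,i}^{a_{\ell k}}$. It learns the truth if each wrong hypothesis can be distinguished from $\theta^\circ$ by some agent [2], [3]. Without observations, the vectors of log-belief ratios stay in their initial convex hull, in whatever order the links are used.

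### C. Trending Topics

Suppose that link $\ell\to k$ carries only the entry $\boldsymbol\psi_{\ell,i}(\tau_{\ell k,i})$. The bootstrapping rule of [6] becomes

$$\boldsymbol\mu_{k,i}(\theta)\propto\boldsymbol\psi_{k,i}(\theta)\prod_{\ell\to k:\ \tau_{\ell k,i}=\theta}\left(\frac{\boldsymbol\psi_{\ell,i}(\theta)}{\boldsymbol\psi_{k,i}(\theta)}\right)^{a_{\ell k}}. \tag{2}$$

**Proposition 1 (Common topic [6]).** *Let all links carry the same topic at each time. Let the topics be i.i.d. and independent of the observations, the initial beliefs positive, and all $D_{\rm KL}(L_k(\cdot|\theta^\circ)\|L_k(\cdot|\theta))$ finite. Then $\liminf_i\boldsymbol\mu_{k,i}(\theta^\circ)>0$ almost surely. If each wrong hypothesis trends with positive probability and is distinguishable by some agent, then truth learning occurs almost surely.*

The protection does not come from the randomness of the topic. The proof of [6, Lemma 1] shows that an exchange on any common topic cannot decrease $\sum_kv_k\log\mu_k(\theta)$, for any $\theta$.

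## IV. Social Learning under Agenda Control

A *message* is a triple $(\ell,k,\tau)$ with $\ell\to k$ and $\tau\in\Theta$. It tells agent $k$ the current belief of agent $\ell$ on $\tau$. An *agenda* is a deterministic sequence of messages. A finite agenda is *balanced* if all possible messages occur in it the same positive number of times.

For $p\in\Delta$ and $y\in(0,1)$, the Jeffrey update is

$$J_\tau(p,y)(\theta)=\begin{cases}y,&\theta=\tau,\\[2pt] p(\theta)\dfrac{1-y}{1-p(\tau)},&\theta\ne\tau.\end{cases} \tag{3}$$

**Algorithm 1 (Social learning with an agenda).** At each time $i\ge1$:

1. Every agent computes $\boldsymbol\psi_{k,i}$ by (1).
2. The $i$-th message $(\ell,k,\tau)$ is delivered, and its listener sets
$$\boldsymbol\mu_{k,i}=J_\tau\Big(\boldsymbol\psi_{k,i},\ g_{\ell k}\big(\boldsymbol\psi_{k,i}(\tau),\boldsymbol\psi_{\ell,i}(\tau)\big)\Big).$$
3. Every other agent keeps its intermediate belief.

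**Assumption 1 (Listening rules).** *Each $g=g_{\ell k}$ is continuous on $(0,1)^2$. The value $g(x,y)$ lies in the closed interval between $x$ and $y$, and differs from $x$ if $y\neq x$. Moreover, for some $\gamma\in(0,1]$,*

$$g(x,y)\le x-\gamma(x-y)\qquad\text{whenever } y\le x\le\tfrac12. \tag{4}$$

This assumption is in force throughout. Condition (4) is used only for Theorem 2(b) and its corollary. With a weight $a\in(0,1]$, the following rules qualify, and different links may use different rules.

- *Arithmetic pooling* has $g=(1-a)x+ay$.
- *The memory-aware rule of* [8] has $\operatorname{logit}g=(1-a)\operatorname{logit}x+a\operatorname{logit}y$. Here (4) follows from the convexity of the logistic function on the negative half-line.
- *The bootstrapping rule* (2), with one message, has $g=m/(1-x+m)$, where $m=x^{1-a}y^a$. The odds of $g$ equal $m/(1-x)$ and lie between those of $x$ and $y$. For $y\le x\le\frac12$, we have $x-g\ge(1-x)(x-m)\ge a(x-y)/2$.

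Messages cannot move a unanimous profile, so some disagreement is needed. After relabeling, every other profile belongs to

$$\Omega=\{\mu\in\Delta^K:\ \mu_1(1)\ne\mu_2(1)\}.$$

**Assumption 2 (Initial disagreement).** *The initial profile lies in a given compact set $\mathcal C\subset\Omega$.*

For example, $\mathcal C$ may consist of all profiles whose entries are at least $10^{-9}$ and that satisfy $|\mu_1(1)-\mu_2(1)|\ge10^{-9}$. The agenda setter does not even know which of the two agents is more confident.

## V. Main Results

### A. Steering to Any Belief

An agenda that produced exact consensus would lose its grip on the network. We therefore steer to profiles that retain a small disagreement of prescribed size.

For $\nu\in\Delta$ and small $\delta>0$, put $\nu^\pm=J_1(\nu,\nu(1)\pm\delta)$. Let $\mathcal T(\nu,\delta)$ be the finite set of profiles in which, for one choice of the sign, every agent holds $\nu$ or $\nu^\pm$, and agents 1 and 2 hold different beliefs. Let $\mathcal T_\eta(\nu,\delta)$ be its closed $\eta$-neighborhood. For small $\eta$, this is a compact subset of $\Omega$.

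**Lemma 1 (Reset).** *Let $K,H\ge3$ and $\nu\in\Delta$. There is $\delta_0>0$, depending only on $\nu(1)$ and $\nu(2)$, with the following property. For all $\delta\in(0,\delta_0]$, $\eta>0$, and compact $\mathcal C\subset\Omega$, some finite balanced agenda maps $\mathcal C$ into $\mathcal T_\eta(\nu,\delta)$ in the absence of observations.*

*If $r$ is small, $\delta\le r$, and all beliefs in $\mathcal C$ are within $r$ of $\nu$, then the agenda can be chosen to keep all beliefs within $O(r)$ of $\nu$ throughout. The threshold for $r$ and the implied constant depend only on $\nu$.*

*Proof.* See Appendix A. ∎

**Theorem 1 (Steering).** *Let $K,H\ge3$ and let Assumption 2 hold. For every pmf $\nu$ and every $\epsilon>0$, there is a finite balanced agenda after which, in the absence of observations,*

$$\|\mu_k-\nu\|\le\epsilon\qquad\text{for every agent }k\text{ and every initial profile in }\mathcal C.$$

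*Proof.* Approximate $\nu$ by an element of $\Delta$ and apply Lemma 1 with small $\delta$ and $\eta$. ∎

Thus agents who all give probability above $0.999$ to one hypothesis can be led to give probability above $0.999$ to another, by hearing only each other's honest opinions.

The proof has three ideas. First, relaying a message through an intermediary lets one agent's belief on one hypothesis be tuned until she agrees with a third agent on a *different* hypothesis. Such moves can undo agreement. Second, two nearby opinions can be made to move in small alternating steps, whose direction depends on their unknown location in an essentially arbitrary way. Third, these steps are odd in the unknown disagreement, but their commutators are even to leading order. A suitable commutator therefore drifts toward the target for either sign of the disagreement.

### B. Mislearning under Streaming Observations

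Lemma 1 can map $\mathcal T_\eta$ into $\mathcal T_{\eta/2}$. Repeating such an agenda traps the network, and the trap survives small perturbations.

**Theorem 2 (Permanent capture).** *Let $K,H\ge3$ and let Assumption 2 hold. For every pmf $\nu$ and every $\epsilon>0$, there are an eventually periodic agenda with a balanced period, a time $i_0$, and $\lambda>0$ with the following properties. They hold under Algorithm 1 for every initial profile in $\mathcal C$, and for all likelihoods and observation sequences that satisfy*

$$\left|\log\frac{L_k(\xi_{k,i}|\theta)}{L_k(\xi_{k,i}|\theta')}\right|\le\lambda\qquad\text{for all }k,i,\theta,\theta'. \tag{5}$$

*(a) For all $k$ and all $i\ge i_0$, we have $\|\mu_{k,i}-\nu\|\le\epsilon$.*

*(b) If $H\ge4$ and $\nu$ has exactly three nonzero entries, then there are also $C,c>0$ such that $\mu_{k,i}(\theta)\le Ce^{-ci}$ for all $k$, all $i$, and every $\theta$ with $\nu(\theta)=0$.*

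*Proof.* See Appendix B. ∎

Condition (5) limits each observation but not the accumulated evidence. It allows models in which every agent, left alone, would learn the truth exponentially fast. In such a model, part (b) makes every agent reject the truth exponentially fast, while keeping at least $1-\epsilon$ of its belief on a chosen wrong hypothesis.

Algorithm 1 leaves most links idle. The next result removes idleness and uses exactly the rule of [6].

**Corollary 1 (Agent-specific topics).** *Let $K\ge3$ and $H\ge5$, and consider (1)–(2) with any matrix $A$ as in Section III-A. There exist*

- *eventually periodic topics $\tau_{\ell k,i}$, with every link carrying every hypothesis in every period,*
- *likelihoods with $0<D_{\rm KL}(L_k(\cdot|\theta^\circ)\|L_k(\cdot|\theta))<\infty$ for all $k$ and all $\theta\ne\theta^\circ$, and*
- *a nonempty open set of initial profiles,*

*such that, almost surely, $\boldsymbol\mu_{k,i}(\theta^\circ)\to0$ exponentially fast for every $k$.*

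*Proof.* See Appendix C. ∎

On a directed ring each agent has one outgoing link, so this is the model proposed in [6] in which each agent transmits its own topic. By Proposition 1, the same agents with the same data learn the truth under a uniformly random common topic.

### C. Arbitrarily Informative Observations

We now drop (5) and allow a finite conversation after each observation.

**Theorem 3 (Total mislearning).** *Let $K,H\ge3$ and let Assumption 2 hold. Fix the joint law of the observations under each hypothesis, with all $D_{\rm KL}(L_k(\cdot|\theta)\|L_k(\cdot|\theta'))$ finite. Let $\nu_0,\nu_1,\dots$ be any pmfs, and let $\epsilon,\epsilon_0,\epsilon_1,\dots>0$.*

*There are finite balanced agendas $w_0,w_1,\dots$ with the following property. Run $w_0$ at the start and $w_i$ after the $i$-th observation. Then, for every initial profile in $\mathcal C$ and every true hypothesis, the beliefs $\boldsymbol\mu_{k,i}$ held at the end of $w_i$ satisfy*

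$$\mathbb P\big(\|\boldsymbol\mu_{k,i}-\nu_i\|\le\epsilon_i\ \text{ for all }k,i\big)\ge1-\epsilon.$$

*For finite observation alphabets, the probability can be made equal to one.*

*Proof.* See Appendix D. ∎

Taking every $\nu_i$ to be the point mass on a wrong hypothesis gives total mislearning, at any prescribed speed per observation.

### D. Two Agents or Two Hypotheses

**Theorem 4 (Sharpness).** *In the absence of observations, the following hold for every agenda.*

*(a) If $H=2$, all beliefs stay in the convex hull of the initial beliefs.*

*(b) Let $K=2$. If the initial beliefs $p,q$ have entries at least $2m$ and $\|p-q\|<m^2$, then each belief stays within $\|p-q\|/m$ of its initial value.*

*Proof.* See Appendix E. ∎

Hence, among strongly connected networks with $K,H\ge2$, every non-unanimous profile can be steered to every target if and only if $K\ge3$ and $H\ge3$.

## VI. Numerical Examples

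Two hand computations illustrate the mechanism. Take three hypotheses, the undirected path $1-2-3$, and the rule $g(x,y)=y$.

**Leaving the convex hull.** Let

$$\mu_1=(0.45,0.05,0.5),\qquad\mu_2=(0.25,0.25,0.5),\qquad\mu_3=(0.05,0.45,0.5).$$

Everyone gives probability $0.5$ to hypothesis 3. Agent 2 hears alternately about hypothesis 1 from agent 1 and about hypothesis 2 from agent 3. Her belief in hypothesis 3 becomes $0.367,\ 0.247,\ 0.195,\ 0.166,\dots$ and tends to $0.1$.

**Amplifying a disagreement.** Let agent 1 hold the uniform belief, and let $\mu_3\propto(11,9,10)$. Repeat three steps: agent 2 adopts the belief of agent 3 by hearing all topics many times, hears about $\alpha$ from agent 1, and tells agent 3 about $\beta$. In the limit, the weight that agent 3 puts on $\beta$ is adjusted until $\mu_3(\alpha)=1/3$ (Lemma 2). Alternating between $(\alpha,\beta)=(1,2)$ and $(3,1)$ gives the weights

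$$(11,9,10)\to(11,12,10)\to(8,12,10)\to(8,6,10)\to(14,6,10).$$

The distance from agent 1 has doubled twice, although every single message moved its listener toward its speaker.

## VII. Conclusion

The protection against mislearning found in [6] depends on how topics are coordinated across links. With three agents and three hypotheses, an agenda that sees no beliefs and alters no message can select the opinion of the network. Giving every topic equal time on every link does not prevent this.

Our results are qualitative. The construction gives no useful bound on the length of the agenda or on $\lambda$, and it would be valuable to know how many messages are needed to offset a unit of evidence. It also remains open which networks other than directed rings can be steered when each speaker must address all of its neighbors on the same topic.

## Appendix A: Proof of Lemma 1

We repeatedly use the following consequence of uniform continuity. Suppose that a finite composition of continuous maps with open domains is defined on a compact set. If each map is replaced by a sufficiently close locally uniform approximation, then all intermediate results change by arbitrarily little, uniformly on that set.

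Paragraphs marked *Locality* establish the last part of Lemma 1. In them, $r$ is small, constants in $O(r)$ depend only on $\nu$, and approximation errors are taken smaller than $r$. Two auxiliary facts, Lemmas 5 and 6, are proved in Appendix F.

### A. Moves on a Pair of Opinions

We define three *basic moves* on a pair $(p,q)\in\Delta^2$. For $\alpha,\beta\in\Theta$, write $\tilde p=J_\alpha(p,q(\alpha))$.

- The *swap* gives $(q,p)$.
- The *truncation to $\alpha$* gives $(p,\tilde p)$.
- The *$(\alpha,\beta)$-relay* gives $\big(J_\beta(p,\tilde p(\beta)),\,q\big)$.

To *slide $p$ along $\beta$ until it agrees with $q$ on $\alpha$* is to replace $p$ by the point of the segment $\{J_\beta(p,y):0<y<1\}$ whose $\alpha$-entry is $q(\alpha)$, if there is one. For $\alpha=\beta$, this is one relay and is always possible. Using swaps, we can also slide $q$.

**Lemma 2 (Slides).** *Let $\alpha\ne\beta$. The slide is defined on an open set. On that set, iterating the $(\alpha,\beta)$-relay moves $p$ monotonically along the segment and converges locally uniformly to the slide.*

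*Proof.* The ratio $\rho=p(\alpha)/(1-p(\beta))<1$ is constant on the segment, and $x=p(\alpha)$ ranges over $(0,\rho)$. So the slide is defined exactly when $y=q(\alpha)<\rho$. We have $p(\beta)=1-x/\rho$ and $\tilde p(\beta)=p(\beta)(1-y)/(1-x)$. One relay therefore replaces $x$ by $x^+=\rho-(\rho-x)(1-y)/(1-x)$, which gives

$$x^+-y=\frac{1-\rho}{1-x}\,(x-y).$$

Starting from $x_0$, the factor is always positive and at most $(1-\rho)/(1-\max\{x_0,y\})<1$. ∎

A *program* is a finite sequence of basic moves and slides.

### B. Running a Program on the Network

The *full update* for a message $(\ell,k,\tau)$ replaces $\mu_k$ by $J_\tau(\mu_k,\mu_\ell(\tau))$. A *script* is a finite sequence of full updates.

**Lemma 3 (Implementation).** *Let $K\ge3$. Suppose that a program is defined at $(\mu_1,\mu_2)$, with output $(p',q')$, for every $\mu$ in a compact set of profiles. Then there is a script containing every message that brings each agent arbitrarily close to $p'$ or to $q'$, uniformly on that set. The assignment of the two outputs to agents does not depend on $\mu$, and agents 1 and 2 receive different outputs.*

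*Proof.* By Lemma 2, we may assume that the program has only basic moves. By Lemma 5, cycling through all topics on a link $\ell\to k$ approximates the operation $\mu_k\leftarrow\mu_\ell$. We may therefore argue as if this operation, *copying*, were exact.

Color the holders of the current $p$ red and those of the current $q$ blue. Starting from one agent of each color, copying colors all the others, by strong connectivity. Copying can also achieve each of the following.

*(i) Two given agents have different colors.* If both are red, say, copy blue along a shortest path from the blue agents to this pair. The path meets only one of the two.

*(ii) There is a path of three distinct agents colored blue, red, red.* Take a link $j\to\ell$ from a blue agent to a red one. If $\ell$ has an out-neighbor $k\ne j$, let $k$ copy $\ell$. Otherwise $j$ is the only out-neighbor of $\ell$. Then every agent other than $\ell$ can be reached from $j$ without passing through $\ell$. Make all these agents blue, and then let $j$ copy $\ell$. Now $j$ and $\ell$ are red and linked in both directions, and all others are blue. Since $K\ge3$, some blue agent has a link into $\{j,\ell\}$.

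On a path $j\to\ell\to k$ as in (ii), perform the full updates $(j,\ell,\alpha)$ and $(\ell,k,\beta)$. After the first, agents $(k,\ell)$ hold the truncated pair. After the second, agents $(k,j)$ hold the relayed pair. We stop at the desired point and recolor from those two agents. A swap only renames the colors. Hence every program can be run.

Finally, for each link $\ell\to k$, use (i) to give different colors to $\ell$ and some agent outside $\{\ell,k\}$, and let $k$ copy $\ell$. This uses every message and preserves both colors. Finish by applying (i) to agents 1 and 2. ∎

*Locality.* Suppose that the initial beliefs and all pairs visited by the program are within $r$ of $\nu$. The relays that replace a slide stay on a segment between such beliefs. With exact copying, each agent always holds an initial belief, a member of a visited pair, or the $\tilde p$ of a visited pair. All of these are within $O(r)$ of $\nu$. During a copy, $D_{\rm KL}(\mu_\ell\|\mu_k)$ starts at $O(r^2)$ and does not increase, by Lemma 5. Pinsker's inequality then keeps the whole script within $O(r)$ of $\nu$.

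### C. Resetting Two Entries

**Lemma 4.** *Let $H\ge3$, $\beta\ne1$, and $x,y>0$ with $x+y<1$. For $p\in\Delta$, obtain $p^\star$ by setting the entries $1$ and $\beta$ to $x$ and $y$ and rescaling the others. There is $\delta_0(x,y)>0$ such that, for $0<\delta\le\delta_0(x,y)$, the map*

$$(p,q)\longmapsto\Big(p^\star,\ J_1\big(p^\star,\ x+\delta\operatorname{sgn}(q(1)-p(1))\big)\Big) \tag{6}$$

*is a uniform limit of programs on each compact subset of $\{p(1)\ne q(1)\}$. These programs begin with the truncation to $1$, and they create new opinions only by applying $J_1$ or $J_\beta$ to a member of the current pair.*

*Proof.* Relabel so that $\beta=2$.

**Step 1: Coordinates.** After the truncation to 1, both opinions have the same conditional pmf $\phi$ on $\{3,\dots,H\}$. All later moves preserve $\phi$. Write the opinions as

$$\frac{(a,b,\phi)}{S},\qquad z=(a,b)\in Q=(0,\infty)^2,\qquad S=1+a+b.$$

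Slides along 1 are horizontal and slides along 2 are vertical. They are defined whenever their destination lies in $Q$. The target is $z^\star=(a^\star,b^\star)=(x,y)/(1-x-y)$. The odds

$$o_1(z)=\frac a{1+b},\qquad o_2(z)=\frac b{1+a}$$

map $Q$ diffeomorphically onto $\{o_1,o_2>0,\ o_1o_2<1\}$. The opinions at $z$ and $z+(d_1,d_2)$ agree on hypothesis 1, 2, or 3 exactly when, respectively,

$$d_1=o_1(z)d_2,\qquad d_2=o_2(z)d_1,\qquad d_1=-d_2. \tag{7}$$

Let $(z,t)$ denote the pair $(z,\ z+(t,-t))$, which agrees on hypothesis 3. The programs in Steps 2–4 act on $(z,t)$ by rational maps that do not depend on $\phi$. Each is defined near $Q\times\{0\}$ and fixes that set pointwise. Error terms $O(t^j)$ are uniform for $z$ in compact sets.

**Step 2: Elementary programs.** The swap is $\sigma(z,t)=(z+(t,-t),\,-t)$.

Slide the second point horizontally to agree on 1, and then vertically to agree on 3. By (7), its offset changes as $(t,-t)\to(-o_1t,-t)\to(-o_1t,o_1t)$. If we slide vertically first and horizontally second, it changes as $(t,-t)\to(t,t/o_1)\to(-t/o_1,t/o_1)$. Using hypothesis 2 in place of 1 works in the same way. Thus

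$$D_j(z,t)=(z,\,-o_j(z)\,t),\qquad j=1,2,$$

*and their inverses* are programs.

We need three more programs. Each moves the first point along one axis, and then slides the second point along the same axis to restore agreement on 3. The offset along the other axis is untouched, so $t$ is preserved exactly.

- In $E_1$, the first point slides horizontally to agree on 1. Then $a$ increases by $tS/(1+b-t)$.
- In $E_2$, it slides vertically to agree on 2. Then $b$ decreases by $tS/(1+a+t)$.
- In $E_3$, it undergoes a single $(2,1)$-relay. Then $p(1)=a/S$ is multiplied by $1+t/(1+a)$. Since $\partial_a(a/S)=(1+b)/S^2$, the coordinate $a$ increases by $\dfrac{t\,aS}{(1+a)(1+b)}+O(t^2)$.

**Step 3: Arbitrary first-order motion.** Call a program *neutral* if it has the form

$$F(z,t)=\big(z+t\,u(z)+O(t^2),\ \ t+t^2\kappa(z)+O(t^3)\big),$$

and call $(u,\kappa)$ its *symbol*. Direct substitution gives three rules.

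- Composing neutral programs adds their symbols.
- The program $\bar F=\sigma\circ F\circ\sigma$ is neutral, with symbol $(-u,-\kappa)$.
- With $\chi=-o_j$, the program $D_j^{-1}\circ F\circ D_j$ is neutral, with symbol $(\chi u,\ \chi\kappa-u\cdot\nabla\chi)$.

Encode a symbol by $U=(u,\ \kappa+\operatorname{div}u):Q\to\mathbb R^3$. The third rule then reads $U\mapsto\chi U$. Hence the set of fields $U$ of neutral programs is closed under addition, and under multiplication by integer polynomials in $o_1,o_2$. The programs $E_1,E_2,E_3$ have $\kappa=0$ and give

$$U_1=\frac{(S,0,1)}{1+b},\qquad U_2=-\frac{(0,S,1)}{1+a},\qquad U_3=\frac a{1+a}\,U_1+\frac{(0,0,S)}{(1+a)^2(1+b)}.$$

These vectors are linearly independent at every point. So every smooth $U$ equals $\sum_jc_jU_j$, where the $c_j$ are smooth functions of $(o_1,o_2)$. On a compact set, the $c_j$ can be approximated in $C^3$ by polynomials with rational coefficients. Clearing denominators proves the following.

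> On any compact subset of $Q$, every smooth pair $(u,\kappa)$ is a $C^2$ limit of symbols of neutral programs, each divided by a positive integer.

**Step 4: Motion that is even in $t$.** In the coordinates $(z,\log|t|)$, a neutral program has the form $\mathrm{id}+X_1+X_2+O(t^3)$. Here $X_1=t\,(u,\kappa)$, and $X_2$ is $t^2$ times a smooth function of $z$. Differentiation in the last coordinate is $t\partial_t$, which preserves orders in $t$. Put

$$\hat X_2=X_2-\tfrac12(X_1\cdot\nabla)X_1,\qquad[X,Y]=(X\cdot\nabla)Y-(Y\cdot\nabla)X.$$

By Taylor's formula, running a program with data $(X_1,\hat X_2)$ and then one with data $(Y_1,\hat Y_2)$ gives the data

$$\big(X_1+Y_1,\ \ \hat X_2+\hat Y_2+\tfrac12[X_1,Y_1]\big). \tag{8}$$

Let $F$ and $G$ have first-order terms $X_1$ and $Y_1$. Run $F$, $G$, $\bar F$, $\bar G$ in this order, each $m$ times in a row. By (8), the result has no first-order term. Its second-order term is $m^2[X_1,Y_1]+m\,t^2R(z)$, where $R$ is smooth and does not depend on $m$.

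Now consider

$$X=t\,(1,0,0),\qquad Y=t\,\big(a^\star a-a^2,\ a(b^\star-b),\ -a\big).$$

We have $(X\cdot\nabla)Y=t^2(a^\star-2a,\ b^\star-b,\ -1)$ and $(Y\cdot\nabla)X=t^2(-a,0,0)$. Therefore

$$[X,Y]=t^2\,(z^\star-z,\,-1).$$

Fix a compact convex set $B\subset Q$ that contains a neighborhood of $z^\star$ and the first points of all the given pairs. Let $\zeta\le1/10$ be so small that $B$ contains the disc of radius $2\zeta$ about $z^\star$. By Step 3, choose $F$ and $G$ whose first-order terms approximate $X$ and $Y$ up to positive factors, and then take $m$ large. We obtain a program $\Phi$ and a number $N>0$ with

$$\Phi(z,t)=\Big(z+Nt^2f(z)+O(t^3),\ \ t\big(1-Nt^2f_0(z)+O(t^3)\big)\Big). \tag{9}$$

On $B$, we have $|f_0-1|\le\zeta$, and the map $z\mapsto z+f(z)$ is $\zeta$-Lipschitz with values within $\zeta$ of $z^\star$. This map is a contraction of $B$, so it has a fixed point $\hat z$, and $|\hat z-z^\star|\le\zeta$.

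**Step 5: Iterating $\Phi$ erases the initial condition.** Write $(z^+,t^+)=\Phi(z,t)$ and $s=Nt^2$. By (9), there are $t_*,C>0$ such that, for $z\in B$ and $0<|t|\le t_*$, the program $\Phi$ is defined, $s\le1$, the sign of $t$ is preserved, and

$$z^+=(1-s)z+s(z^\star+e)\quad\text{with }|e|\le2\zeta, \tag{10}$$

$$2N(1-2\zeta)\le(t^+)^{-2}-t^{-2}\le2N(1+2\zeta), \tag{11}$$

$$|z^+-\hat z|\le\big(1-(1-\zeta)s\big)\,|z-\hat z|+C|t|^3. \tag{12}$$

By (10), (11), and convexity, this region is invariant.

We first bring the given pairs into it. After the truncation, the offset is $(d,0)$, where $d$ has the sign of $q(1)-p(1)$. Slide the second point vertically to agree on 2, and then horizontally to agree on 1. Both slides are always possible. By (7), after $j$ such rounds the offset is

$$\big((o_1o_2)^jd,\ \ o_2(o_1o_2)^{j-1}d\big),$$

which tends to zero uniformly. For a fixed large $j$, a vertical slide to agree on 3 gives $(z,t)$ with $t=(o_1o_2)^jd$ and $|t|\le t_*$. By compactness, $|t|$ is bounded away from zero.

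Let $(z_n,t_n)$ be the iterates of $\Phi$ from there. Summing (11) shows that, for all large $n$ and uniformly in the initial pair,

$$1-3\zeta\le2Nn\,t_n^2\le1+3\zeta. \tag{13}$$

Then (12) gives $|z_{n+1}-\hat z|\le(1-\frac1{4n})|z_n-\hat z|+O(n^{-3/2})$. Multiply by $(n+1)^{1/4}$ and use $(n+1)^{1/4}(1-\frac1{4n})\le n^{1/4}$. Since $\sum n^{-5/4}<\infty$, we obtain, again uniformly,

$$|z_n-\hat z|=O(n^{-1/4}). \tag{14}$$

**Step 6: Restoring the disagreement.** The program $D_1^{-1}\circ D_2^{-1}$ fixes $z$ and multiplies $t$ by $\Lambda(z)=1/(o_1o_2)>1$. It is defined for $|z-z^\star|\le c_\star$ and $|t|\le2c_\star$, where $c_\star>0$ depends only on $z^\star$. Set

$$\delta_0=c_\star(1-x-y),\qquad\bar t=\frac{\delta}{1-x-y}\le c_\star,$$

and take $\zeta<c_\star$. For a large integer $l$, run $\Phi$ exactly

$$n=\left\lceil\frac{\Lambda(\hat z)^{2l}}{2N\bar t^{\,2}}\right\rceil$$

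times, and then run $D_1^{-1}\circ D_2^{-1}$ exactly $l$ times. Since $l=O(\log n)$, (14) gives $(\Lambda(z_n)/\Lambda(\hat z))^l\to1$ uniformly as $l\to\infty$. By (13), for large $l$ the final value of $t$ satisfies $|t^2/\bar t^{\,2}-1|\le4\zeta$. In particular, all $l$ amplifications are defined.

The sign of $t$ has never changed, and $q(1)-p(1)=t/S$. A final truncation to 1 therefore gives (6) up to an error $O(\zeta)$. As $\zeta$ can be arbitrarily small, the lemma follows. ∎

*Locality.* Suppose that $p$, $q$, and $p^\star$ are within $r$ of $\nu$, and that $\delta\le r$. Take for $B$ a disc of radius $O(r)$ about $z^\star$. The offsets in the preparatory slides of Step 5, and in Step 6, are $O(r)$. The program $\Phi$ consists of finitely many continuous moves that fix every pair of equal opinions. So, for small $t_*$, its intermediate pairs stay within $r$ of $B$. Hence all visited pairs are within $O(r)$ of $\nu$.

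### D. Completing the Proof

Apply the map (6) with $(x,y)=(\nu(1),\nu(\beta))$ for $\beta=H,H-1,\dots,2$, and repeat this sweep. Use the gap $\delta$ in the very last application, and any admissible gap at most $\delta$ in the others. Each application returns a pair with $p(1)\ne q(1)$, so the composition is defined. The only restriction on $\delta$ is $\delta\le\delta_0(\nu(1),\nu(2))$.

By Lemma 5 with the sets $\{1,\beta\}$, the first opinion converges to $\nu$ uniformly on $\mathcal C$ as the number of sweeps grows. The second therefore approaches $\nu^+$ or $\nu^-$. Fix enough sweeps. Lemma 4 turns them into a program, Lemma 3 turns the program into a script, and Lemma 6 turns the script into a balanced agenda. Each conversion has arbitrarily small error.

*Locality.* By Lemma 5, $D_{\rm KL}(\nu\|p)$ does not increase from one application of (6) to the next. So every application starts and ends within $O(r)$ of $\nu$, however many there are. The two preceding locality paragraphs and the last sentence of Lemma 6 finish the proof. ∎

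## Appendix B: Proof of Theorem 2

A *$\lambda$-tilt* multiplies the entries of a belief by positive numbers whose ratios lie in $[e^{-\lambda},e^\lambda]$, and then normalizes. It changes each entry by a factor in $[e^{-\lambda},e^\lambda]$. Under (5), step (1) is a $\lambda$-tilt. We prove the theorem for arbitrary sequences of $\lambda$-tilts.

### A. Part (a)

We may assume that $\nu\in\Delta$. Take $\delta$ and $\eta$ small, and write $\mathcal T_\eta=\mathcal T_\eta(\nu,\delta)$. Lemma 1 gives an agenda $w_0$ that maps $\mathcal C$ into $\mathcal T_{\eta/2}$. It also gives a balanced agenda $w$ that maps $\mathcal T_\eta$ into $\mathcal T_{\eta/2}$ while keeping all beliefs within $\epsilon/2$ of $\nu$.

Both agendas are finite. So, for small $\lambda$, the tilts change their trajectories from these compact sets by at most $\min\{\eta,\epsilon\}/2$. The agenda $w_0www\cdots$ then returns to $\mathcal T_\eta$ after every period, and stays within $\epsilon$ of $\nu$ in between.

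### B. Part (b)

In $\mathcal T(\nu',\delta)$, for any $\nu'\in\Delta$, agents 1 and 2 disagree on every hypothesis. After a preliminary use of Lemma 1, we may therefore relabel so that $\nu$ is supported on $\{1,2,3\}$. Below, $\mathcal T_\eta$ denotes $\mathcal T_\eta(\nu,\delta)$ for the system with only these three hypotheses.

**A limit system.** Give each agent a state $(p,h)$. Here $p$ is a positive pmf on $\{1,2,3\}$, and the positive vector $h=(h(4),\dots,h(H))$ represents infinitesimal beliefs. A full update on $\tau\le3$, from a speaker with pmf $q$, replaces $p$ by $J_\tau(p,q(\tau))$ and multiplies $h$ by $(1-q(\tau))/(1-p(\tau))$. A full update on $\tau\ge4$ replaces $h(\tau)$ by the speaker's value.

A state can be copied by cycling through the topics $1,2,3$ and then using each of $4,\dots,H$. Hence the proof of Lemma 3 applies to this system, with $h$ carried along.

Fix a small $r>0$, and let $\nu'\propto\big((1+r)\nu(1),\,(1+r)\nu(2),\,\nu(3)\big)$. Start from $\mathcal T_\eta$ with all entries of all vectors $h$ equal to 1, and let $p$ be the first opinion. Apply Lemma 4 with $\beta=2$ and target $\nu'$, and then with $\beta=3$, target $\nu$, and gap $\delta$.

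By the last sentence of Lemma 4, both outputs of the first stage inherit the ratio $h/p(3)$ of the first input. Likewise, both outputs of the second stage inherit the ratio $h/p(2)$ of its first input. Up to an arbitrarily small error, every final entry of $h$ thus equals

$$\frac{\nu'(3)}{p(3)}\cdot\frac{\nu(2)+O(\delta)}{\nu'(2)}=\frac{1+O(\delta+\eta)}{1+r}.$$

Choose $\delta$ and $\eta$ much smaller than $r$, with $\delta\le\delta_0(\nu(1),\nu(2))$. We obtain a script that contains every message, maps $\mathcal T_\eta$ into $\mathcal T_{\eta/2}$, keeps all pmfs within $\epsilon/2$ of $\nu$, and ends with all entries of $h$ at most some $c_1<1$.

**The actual system.** For a profile $\mu$, let $\bar\mu$ be the profile of conditionals on $\{1,2,3\}$, and put

$$M(\mu)=\max_{k,\ \theta\ge4}\mu_k(\theta),\qquad\mathcal W=\{\mu:\ \bar\mu\in\mathcal T_\eta,\ M(\mu)\le M_0\}.$$

Replace each update of the script by a block of at least $n_0$ identical messages, so as to get a balanced agenda $w$. Run $w$ with $\lambda$-tilts from $\mu\in\mathcal W$, and let $M=M(\mu)$. Write $o(1)$ for terms that vanish uniformly as $M_0,\lambda\to0$ with $w$ fixed. The entries with $\theta\ge4$ remain $O(M)$, and the blocks act as follows.

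- A block on $\tau\le3$ acts on $\bar\mu$ as in the three-hypothesis system, up to $o(1)$. If it changes the listener's belief on $\tau$ from $x$ to $x'$, it multiplies her small entries by $(1+o(1))(1-x')/(1-x)$.
- A block on $\tau\ge4$ over a link $\ell\to k$ changes $\bar\mu$ by $o(1)$. By (4), it leaves the listener's $\tau$-entry at most $\mu_\ell(\tau)+(1-\gamma)^{n_0}\mu_k(\tau)+o(1)M$, in terms of the values before the block.
- All other small entries change by a factor $1+o(1)$.

The limit system stays in a compact set, and the number of blocks does not depend on $n_0$. Induction over the blocks, with Lemma 6, therefore gives the following for any $\zeta>0$. If $n_0$ is large, and then $M_0$ and $\lambda$ are small, then after every block $\bar\mu$ is within $\zeta$ of the limit system and

$$\mu_k(\theta)\le\big(h_k(\theta)+\zeta\big)M\qquad\text{for all }k\text{ and }\theta\ge4.$$

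For small $\zeta$, the agenda $w$ thus maps $\mathcal W$ into itself and multiplies $M$ by at most $c_1+\zeta<1$. Within a period, $M$ grows by at most a constant factor, and all beliefs stay within $\epsilon$ of $\nu$. Repeating $w$ gives (a) and (b) from every profile in $\mathcal W$.

It remains to enter $\mathcal W$. Choose $\tilde\nu\in\Delta$ with the same first two entries as $\nu$, and so close to $\nu$ that $\mathcal T(\tilde\nu,\delta)$ lies in the interior of $\mathcal W$. Our $\delta$ is admissible in Lemma 1, because $\delta_0$ depends only on these two entries. So a finite agenda maps $\mathcal C$ into a compact subset of that interior. After decreasing $\lambda$, it maps $\mathcal C$ into $\mathcal W$ under tilts as well. ∎

## Appendix C: Proof of Corollary 1

We replace silence by talk about a hypothesis that nobody believes.

Apply Theorem 2(b) to the hypotheses $1,\dots,H-1$. Use the bootstrapping rule with weights $a_{\ell k}$, a set $\mathcal C$ with nonempty interior, a target with support $\{1,2,3\}$, and a small $\epsilon$. There is $c_0\in(0,1)$ such that, under all $\lambda$-tilts, no entry of a belief or intermediate belief exceeds $1-c_0$. This follows from compactness before time $i_0$, and from part (a) afterwards.

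At each time, let the scheduled link carry its scheduled topic, and let all other links carry the topic $H$. Take $\theta^\circ=4$ and the alphabet $\{0,1,*\}$. Under $\theta<H$, observations are Bernoulli, with distinct parameters in $[\frac14,\frac34]$ so close together that (5) holds with $\lambda/2$. Under $H$, each of $0$ and $1$ has probability $c_0/16$. All divergences from the truth are positive and finite, and $*$ almost surely never occurs.

Choose $\omega\in(0,\frac12]$ with $-\log(1-\omega)\le\lambda/2$. Start from any profile whose conditionals on $\{1,\dots,H-1\}$ lie in $\mathcal C$ and whose entries at $H$ are below $\omega$.

In (2), messages on $H$ do not affect these conditionals. The scheduled message acts on them by the bootstrapping rule, followed by a tilt of the $\tau$-entry by the factor

$$\left(\frac{1-\psi_{\ell,i}(H)}{1-\psi_{k,i}(H)}\right)^{a_{\ell k}}.$$

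While all entries at $H$ are at most $\omega$, this is a $\lambda/2$-tilt, which we merge with the next observation. The conditionals then follow a trajectory covered by Theorem 2, up to one final tilt.

We check the bound $\omega$ by induction. If it holds up to time $i-1$, then (1) gives $\psi_{k,i}(H)\le\frac{c_0}4\cdot\frac{\omega}{1-\omega}\le c_0\omega/2$. In (2), the unnormalized entry at $H$ is a geometric mean of such numbers. The normalizer is at least the mass of the hypotheses on which the agent hears nothing, which is at least $c_0/2$. Hence $\mu_{k,i}(H)\le\omega$.

Theorem 2(b) now gives the exponential decay of the beliefs in $\theta^\circ=4$. ∎

## Appendix D: Proof of Theorem 3

After adjusting the tolerances, we may assume that $\nu_i\in\Delta$. We must ensure that an observation does not erase the disagreement left by the preceding conversation.

In each profile of $\mathcal T(\nu_i,\delta)$, agents 1 and 2 have the same conditional on $\{2,\dots,H\}$, namely that of $\nu_i$. Their log-odds on hypothesis 1 differ by one of the four numbers

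$$\pm\big[\operatorname{logit}(\nu_i(1)\pm\delta)-\operatorname{logit}\nu_i(1)\big],$$

each of which is injective in $\delta$. Step (1) adds to this difference an almost surely finite random variable whose law does not depend on $\delta$. Under the $H$ possible true hypotheses, this variable has only countably many atoms in total.

We can therefore choose an admissible $\delta_i\le\epsilon_i/4$ for which the updated difference is almost surely nonzero under every hypothesis. Since the divergences are finite, beliefs also remain positive. So step (1) almost surely maps the finite set $\mathcal T(\nu_i,\delta_i)$ into $\Omega$.

Let $\Omega_n$ be the compact set of profiles with all entries at least $1/n$ and $|\mu_1(1)-\mu_2(1)|\ge1/n$. Consider the event that step (1) at time $i+1$ maps all of $\mathcal T_{1/n}(\nu_i,\delta_i)$ into $\Omega_n$. By continuity, these events increase with $n$ to an almost sure event. Choose $n_i\ge2/\epsilon_i$ so that the probability is at least $1-\epsilon2^{-i-1}$ under every hypothesis. For finite alphabets, it equals one for large $n_i$.

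By Lemma 1, choose $w_0$ to map $\mathcal C$ into $\mathcal T_{1/n_0}(\nu_0,\delta_0)$. For $i\ge1$, choose $w_i$ to map $\Omega_{n_{i-1}}$ into $\mathcal T_{1/n_i}(\nu_i,\delta_i)$. Beliefs in this set are within $2\delta_i+1/n_i\le\epsilon_i$ of $\nu_i$. A union bound completes the proof. ∎

## Appendix E: Proof of Theorem 4

(a) For $H=2$, the listener's new belief lies between her old belief and the speaker's.

(b) Let $p$ and $q$ now denote the current beliefs of the listener and the speaker. Suppose that $p(\tau)<q(\tau)$; the other case is symmetric. View the update as a continuous motion in which $p(\tau)$ increases at unit rate. The other entries decrease at the rates $p(\theta)/(1-p(\tau))$, which sum to one. So $p$ moves at speed 2.

As long as $p(\tau)<q(\tau)$, some $\theta\ne\tau$ has $p(\theta)>q(\theta)$, and that entry moves toward $q(\theta)$. The right derivative of $\|p-q\|$ is therefore at most

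$$-1+1-\frac{2p(\theta)}{1-p(\tau)}\le-2m,$$

provided all entries are at least $m$. While this proviso holds, the total distance traveled by the two agents is at most $1/m$ times their initial distance. That is less than $m$, so no entry ever falls to $m$, and the bound holds for all time. ∎

## Appendix F: Auxiliary Results

### A. Proportional Fitting

The convergence below is classical [14]. We include the proof because we need uniformity.

**Lemma 5.** *Let $I_1,\dots,I_n$ be proper subsets that cover $\Theta$, and let $p,q\in\Delta$. A step on $I$ replaces the entries of $p$ on $I$ by those of $q$ and rescales the others. No step increases $D_{\rm KL}(q\|p)$. Cycling through the sets makes $p$ converge to $q$, uniformly for $(p,q)$ in compact subsets of $\Delta^2$.*

*Proof.* A step on $I$ decreases $D_{\rm KL}(q\|p)$ by

$$\sum_{\theta\in I}q(\theta)\log\frac{q(\theta)}{p(\theta)}+q(I^c)\log\frac{q(I^c)}{p(I^c)}.$$

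This is nonnegative, and it vanishes only if $p=q$ on $I$, in which case the step does nothing. The iterates stay in a sublevel set of $D_{\rm KL}(q\|\cdot)$, which is compact in $\Delta$. At any limit point of the iterates after whole cycles, one more cycle gives no decrease, so that point is $q$. Thus the divergence decreases to zero pointwise. Dini's theorem makes the convergence locally uniform, and Pinsker's inequality concludes. ∎

### B. Repeated Messages

**Lemma 6.** *Fix a script, a compact set of profiles, and $\eta>0$. There is $n_0$ such that replacing each full update by any number $n\ge n_0$ of copies of its message changes the result after each block by at most $\eta$. If the script contains every message, the resulting agenda can be made balanced. During a block, the listener stays on the segment between her belief and its full update.*

*Proof.* After $n$ copies of a message, the listener holds $J_\tau(p,x_n)$, where $x_0=p(\tau)$, $x_{n+1}=g(x_n,y)$, and $y$ is the speaker's entry. By Assumption 1, $x_n$ moves monotonically toward $y$. Its limit is a fixed point of $g(\cdot,y)$, and so equals $y$. Dini's theorem, applied to $|x_n-y|$, gives locally uniform convergence to the full update. To balance the agenda, lengthen one block of each message until all counts are equal. ∎

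## References

[1] A. Jadbabaie, P. Molavi, A. Sandroni, and A. Tahbaz-Salehi, "Non-Bayesian social learning," *Games and Economic Behavior*, vol. 76, no. 1, pp. 210–225, 2012.

[2] A. Nedić, A. Olshevsky, and C. A. Uribe, "Fast convergence rates for distributed non-Bayesian learning," *IEEE Trans. Automatic Control*, vol. 62, no. 11, pp. 5538–5553, 2017.

[3] A. Lalitha, T. Javidi, and A. D. Sarwate, "Social learning and distributed hypothesis testing," *IEEE Trans. Information Theory*, vol. 64, no. 9, pp. 6161–6179, 2018.

[4] P. Molavi, A. Tahbaz-Salehi, and A. Jadbabaie, "A theory of non-Bayesian social learning," *Econometrica*, vol. 86, no. 2, pp. 445–490, 2018.

[5] S. Oukaci, P. Rodríguez Farrés, and J. Cerquides, "Non-Bayesian social learning with heterogeneous and time-varying aggregation rules," arXiv:2610.13611, 2026.

[6] M. Kayaalp, V. Bordignon, and A. H. Sayed, "Social opinion formation and decision making under communication trends," *IEEE Trans. Signal Processing*, vol. 72, pp. 506–520, 2024. arXiv:2203.02466.

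[7] V. Bordignon, V. Matta, and A. H. Sayed, "Partial information sharing over social learning networks," *IEEE Trans. Information Theory*, vol. 69, no. 3, pp. 2033–2058, 2023.

[8] M. Cirillo, V. Bordignon, V. Matta, and A. H. Sayed, "Memory-aware social learning under partial information sharing," *IEEE Trans. Signal Processing*, vol. 71, pp. 2833–2848, 2023.

[9] P. R. Rao and P. Vyavahare, "Distributed learning with partial information sharing," arXiv:2411.11411, 2024.

[10] R. D. McKelvey, "Intransitivities in multidimensional voting models and some implications for agenda control," *Journal of Economic Theory*, vol. 12, no. 3, pp. 472–482, 1976.

[11] H. Bartel, M. Burger, S. Glendinning, S. N. Gomes, and M.-T. Wolfram, "The importance of importance: Controlling multidimensional opinion dynamics through influencing topic weighting," arXiv:2612.13375, 2026.

[12] P. Diaconis and S. L. Zabell, "Updating subjective probability," *Journal of the American Statistical Association*, vol. 77, no. 380, pp. 822–830, 1982.

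[13] R. Pettigrew and J. Weisberg, "Jeffrey pooling," *Philosophers' Imprint*. Available at philarchive.org/rec/PETJPQ.

[14] I. Csiszár, "I-divergence geometry of probability distributions and minimization problems," *Annals of Probability*, vol. 3, no. 1, pp. 146–158, 1975.

[15] A. Agrachev and A. Sarychev, "Control in the spaces of ensembles of points," *SIAM Journal on Control and Optimization*, vol. 58, no. 3, pp. 1579–1596, 2020.
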